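# Sharp iteration complexity of a Picard–Mann algorithm for two nonexpansive mappings in negatively curved Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the worst-case number of iterations that the four-step PJ algorithm needs to find an $\varepsilon$-approximate common fixed point of two nonexpansive mappings on Hadamard manifolds of sectional curvature at most $-1$. We assume that a common fixed point lies within distance $R\ge1$ of the initial point, that $\varepsilon$ is small, and that the control parameters lie in a fixed interval $[k,1-k]$ with $0<k<1/2$. Put $\ell=\log(1/\varepsilon)$. For constant parameters the number has order $R/\varepsilon+\min\{R,\ell\}/\varepsilon^2$. For variable parameters it has order $R/\varepsilon+(\ell/\varepsilon^2)\log(1+R/\ell)$. In the Euclidean plane both orders are $R^2/\varepsilon^2$. The upper bounds are independent of the dimension, and the matching examples lie in hyperbolic 3-space.

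**Key Words:** Hadamard manifold, Nonexpansive mapping, Common fixed point, Iteration complexity.

**Mathematics Subject Classification:** Primary 47H10; Secondary 47J26, 53C20, 65K10.

## 1 Introduction

Let $K$ be a closed, geodesically convex subset of a Hadamard manifold $M$, and let $S,T:K\to K$ be nonexpansive. The common fixed point problem is:

$$\text{Find } x\in K \text{ such that } x=Sx=Tx. \tag{1}$$

Write $(1-\lambda)x\oplus\lambda y=\exp_x\lambda\exp_x^{-1}y$. For one mapping, the classical method is that of Mann [15], $x_{n+1}=(1-a_n)x_n\oplus a_nTx_n$. For two mappings, Khan, Abbas and Ciobanescu [9], building on [10], introduced the following version of the PJ iteration, which mixes Mann steps with Picard steps:

$$\begin{cases}w_n=T[(1-c_n)x_n\oplus c_nTx_n]\\ z_n=T[(1-b_n)w_n\oplus b_nSw_n]\\ y_n=S[(1-a_n)z_n\oplus a_nTz_n]\\ x_{n+1}=Sy_n.\end{cases} \tag{2}$$

They proved convergence to a solution of (1), when one exists, for parameters bounded away from $0$ and $1$. Their theorem allows variable parameters and uses only nonpositive curvature. Their experiments take place in the hyperbolic space $\mathbb H^3$ and include a comparison of constant parameters. This suggests a question: *how many iterations does (2) need in negative curvature, and does it matter whether the parameters are constant?*

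Let $N$ be the first index with $\max\{d(x_N,Sx_N),d(x_N,Tx_N)\}\le\varepsilon$, and suppose that a solution lies within distance $R$ of $x_0$. The summation argument in [9] yields $N=O(R^2/\varepsilon^2)$. This order is attained in the Euclidean plane, by a rotation through the angle $4\varepsilon/R$.

Rates quadratic in $1/\varepsilon$ are also known for Mann's iteration in CAT(0) spaces. They are due to Leuştean [12], and Foglia and Colao [6] extended the bound of Cominetti, Soto and Vaisman [3] to this setting. Leuştean and Pinto [13] obtained rates for an anchored scheme with two mappings. These estimates also hold in flat space, so they cannot detect strictly negative curvature.

In convex optimization the effect of such curvature has been studied. It obstructs acceleration for geodesically convex functions [4], but helps to localize minimizers of horospherically convex ones [5, 7]. Ohta [16] analysed proximal steps in Gromov hyperbolic spaces. We know of no corresponding analysis for problem (1).

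In this paper we answer the question for curvature at most $-1$, $R\ge1$, small $\varepsilon$, and parameters in $[k,1-k]$. With $\ell=\log(1/\varepsilon)$, the worst-case orders of $N$ are as follows.

| Setting | Order of $N$ | At $R=1/\varepsilon$ |
|---|---|---|
| Euclidean plane | $R^2/\varepsilon^2$ | $\varepsilon^{-4}$ |
| Curvature $\le-1$, variable parameters | $R/\varepsilon+(\ell/\varepsilon^2)\log(1+R/\ell)$ | $\varepsilon^{-2}\ell^2$ |
| Curvature $\le-1$, constant parameters | $R/\varepsilon+\min\{R,\ell\}/\varepsilon^2$ | $\varepsilon^{-2}\ell$ |

Inserting the curvature bound into the usual Fejér argument gives only $O(R/\varepsilon^2)$; see Lemma 5. The further gain comes from applying nonexpansiveness to pairs of points other than the solution.

The geometric tools in Section 2 are standard. Comparing distances to points along an orbit is in the spirit of Karlsson [8]. Completing examples with an extension theorem is a standard device in worst-case analysis; see [17].

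## 2 Preliminaries

From now on, $M$ is a Hadamard manifold of sectional curvature at most $-1$. No lower curvature bound is assumed. For any two geodesics $\alpha,\beta$, the function $s\mapsto d(\alpha(s),\beta(s))$ is convex. The angles of a geodesic triangle are at most those of its comparison triangle in $\mathbb H^2$. See [2, 18] for these facts.

The Gromov product
$$(y|z)_x=\tfrac12\big(d(x,y)+d(x,z)-d(y,z)\big)$$
is nonnegative and $1$-Lipschitz in $x$.

**Lemma 1.** *The angle $\vartheta$ at $x$ between the geodesics to $y\ne x$ and $z\ne x$ satisfies $\sin(\vartheta/2)\le e^{-(y|z)_x}$. Consequently, along any rectifiable curve, the function $d(\cdot,y)-d(\cdot,z)$ changes by at most $\int 2e^{-(y|z)_x}\,ds$.*

*Proof.* Put $G=(y|z)_x$. Angle comparison and the hyperbolic half-angle formula give
$$\sin^2\frac\vartheta2\le\frac{\sinh(d(x,y)-G)\,\sinh(d(x,z)-G)}{\sinh d(x,y)\,\sinh d(x,z)}\le e^{-2G}.$$
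The gradient of $d(\cdot,y)-d(\cdot,z)$ has norm $2\sin(\vartheta/2)$. At $y$ and $z$ we have $G=0$, and the Lipschitz constant $2$ suffices. $\square$

**Lemma 2.** *Let $\alpha,\beta$ be geodesics and $f(s)=d(\alpha(s),\beta(s))$. Let $\vartheta(s)$ be the angle between $\alpha'(s)$ and the direction from $\alpha(s)$ to $\beta(s)$. Wherever $f>0$,*
$$f''\ge\tanh(f)\,\|\alpha'\|^2\sin^2\vartheta .$$
*If $\beta$ is constant, then $f''\ge\|\alpha'\|^2\sin^2\vartheta$.*

*Proof.* Let $u$ be the norm of the normal part of the Jacobi field along the segment from $\alpha(s)$ to $\beta(s)$, so that $u(0)=\|\alpha'\|\sin\vartheta$. The second variation formula gives $f''\ge\int_0^f(u'^2+u^2)$. For prescribed $u(0)$, the minimum of this integral is $u(0)^2\tanh f$. If $\beta$ is constant, then also $u(f)=0$, and the minimum is $u(0)^2\coth f$. $\square$

**Lemma 3.** *Let $0<k<1/2$ and $\lambda\in[k,1-k]$. Let $f$ be convex on $[0,1]$ with $f(1)\le f(0)$, and put $\Delta=f(0)-f(\lambda)$.*

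1. *We have $0\le f(0)-f\le\Delta/k$ on $[0,1]$, and the one-sided derivatives satisfy $|f'|\le4\Delta/k$ on $[1/4,3/4]$.*
2. *If $f''\ge A\ge0$ on $[1/4,3/4]$, then $\Delta\ge\lambda(f(0)-f(1))+kA/32$.*

*Proof.* A nonnegative concave function $E$ on $[0,1]$ satisfies $E(\lambda)\ge k\max E$. For (1), take $E=f(0)-f$, and compare $f'(s)$ with the slopes of the chords from $s$ to $0$ and $1$. For (2), take $E(s)=(1-s)f(0)+sf(1)-f(s)$, for which $E(1/2)\ge A/32$. $\square$

**Proposition 1** (Valentine [19]; see also [11] and [1, Theorem 5.4]). *Every nonexpansive mapping from a subset of $\mathbb H^3$ into $\mathbb H^3$ extends to a nonexpansive self-mapping of $\mathbb H^3$.*

## 3 Main results

We prove the upper bounds for a larger class of schemes. Fix $k\in(0,1/2)$ and an integer $J\ge1$. Let $F_1,\dots,F_J:K\to K$ be nonexpansive mappings, with repetitions allowed, that have a common fixed point $p$. Given $x_0\in K$, the $n$-th *sweep* is

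$$\begin{cases}x_{n,0}=x_n\\ x_{n,j}=(1-\lambda_{n,j})x_{n,j-1}\oplus\lambda_{n,j}F_jx_{n,j-1},& j=1,\dots,J,\\ x_{n+1}=x_{n,J}.\end{cases} \tag{3}$$

We assume that $k\le\lambda_{n,j}\le1$, and that $\lambda_{n,j}\le1-k$ whenever $F_j$ is the first occurrence of a mapping in the list. Algorithm (2), with parameters in $[k,1-k]$, is the case
$$(F_j)=(T,T,S,T,T,S,S),\qquad(\lambda_{n,j})=(c_n,1,b_n,1,a_n,1,1).$$

Let $0<\varepsilon\le1/e$, $\ell=\log(1/\varepsilon)$ and $R\ge\max\{1,d(x_0,p)\}$. Put
$$\rho_n=\max_jd(x_n,F_jx_n),\qquad N=\min\{n\ge0:\rho_n\le\varepsilon\}.$$
The constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $k$ and $J$. We write
$$r(x)=d(x,p),\qquad r_n=r(x_n),\qquad\Delta_n=r_n-r_{n+1}.$$

**Lemma 4.** *Let $F:K\to K$ be nonexpansive with $Fp=p$, and let $\alpha:[0,1]\to K$ be the geodesic from $x$ to $Fx$. Put $\delta=d(x,Fx)$, $h=r(x)-r(Fx)$ and $\Delta=r(x)-r(\alpha(\lambda))$, where $\lambda\in[0,1]$. Then $\Delta\ge\lambda h\ge0$.*

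*Call the step transversal if $\lambda\in[k,1-k]$ and $\Delta<k\delta/8$. In that case, for $s\in[1/4,3/4]$, the angle between $\alpha'(s)$ and the direction to $p$ lies in $[\pi/3,2\pi/3]$, and*
$$\Delta\ge\lambda h+k\delta^2/50 .$$

*Proof.* The first claim follows from the convexity of $f=r\circ\alpha$. For a transversal step, Lemma 3(1) gives $|f'|<\delta/2$ on $[1/4,3/4]$. So $\alpha$ avoids $p$ there, and the angle bound holds. Lemma 2 gives $f''\ge3\delta^2/4$ on that interval, and Lemma 3(2) applies. $\square$

Let $\delta_{n,j}$ and $h_{n,j}$ be the quantities $\delta$ and $h$ of step $j$ in sweep $n$. By Lemma 4, $r$ is nonincreasing along all the points of (3).

**Lemma 5.** *We have $\delta_{n,j}\lesssim\rho_n$ and $\Delta_n\gtrsim\min\{\rho_n,\rho_n^2\}$. Moreover, there are constants $0<\eta_1\le\eta\le k$, depending only on $k$ and $J$, with the following property. Call $n<N$ slow if $\Delta_n\le\eta\varepsilon$. If $n$ is slow, then $J\rho_n\le1$, $d(x_n,x_{n+1})\le1$, some step of sweep $n$ is transversal with $\delta_{n,j}\gtrsim\varepsilon$, and*
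$$\Delta_n\ge\sum_j\lambda_{n,j}h_{n,j}+\eta_1\varepsilon^2. \tag{4}$$
*In particular, $\Delta_n\ge\eta_1\varepsilon^2$ for all $n<N$, so $N\lesssim R/\varepsilon^2$. At most $R/(\eta\varepsilon)$ indices $n<N$ are not slow.*

*Proof.* A nonexpansive $F$ satisfies $d(y,Fy)\le d(x,Fx)+2d(x,y)$. Let $\delta^*$ be the largest $\delta_{n,j}$ among first occurrences. Induction on $j$ gives
$$\delta_{n,j}\le3^{j-1}\min\{\rho_n,\delta^*\},$$
and the same inequality for $F$ then gives $\rho_n\le3^{J-1}\delta^*$.

Apply Lemma 4 to the step realizing $\delta^*$. Whether or not that step is transversal, we get $\Delta_n\gtrsim\min\{\rho_n,\rho_n^2\}$.

Now let $n$ be slow and $\eta$ sufficiently small. Then $\rho_n\lesssim\sqrt\eta$, which gives the two bounds by $1$. Also $\eta\varepsilon<k\delta^*/8$, so the step realizing $\delta^*$ is transversal. Summing Lemma 4 over the sweep gives (4). The last assertions follow from $\sum_n\Delta_n\le R$. $\square$

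We first treat constant parameters. The idea is that the time needed to travel a fixed distance doubles every $O(\varepsilon^{-2})$ slow sweeps.

**Theorem 1.** *If the parameters $\lambda_{n,j}$ in (3) do not depend on $n$, then*
$$N\lesssim\frac R\varepsilon+\frac{\min\{R,\ell\}}{\varepsilon^2}.$$

*Proof.* By convexity of the distance, each step of (3) is a nonexpansive mapping. Hence, for each integer $P\ge1$, the distance $d(x_{n,j},x_{n+P,j})$ is nonincreasing in $j$, and
$$s_n(P)=d(x_n,x_{n+P})$$
is nonincreasing in $n$. We claim that
$$n\text{ slow and }s_{n+1}(P)\ge12\quad\Longrightarrow\quad s_n(P)-s_{n+1}(P)\gtrsim\varepsilon^2. \tag{5}$$

Let $j$ be the transversal step given by Lemma 5, with parameter $\lambda$ and displacement $\delta\gtrsim\varepsilon$. Let $\alpha$ join $x_{n,j-1}$ to its image under $F_j$, and let $\beta$ do the same for $x_{n+P,j-1}$. The convex function $f(s)=d(\alpha(s),\beta(s))$ satisfies
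$$f(1)\le f(0)\le s_n(P),\qquad f(\lambda)\ge s_{n+1}(P)\ge12 .$$
If $f(0)-f(\lambda)\ge k$, then (5) holds. Otherwise, Lemma 3(1) gives $f\ge11$ on $[0,1]$.

Since $\Delta_n\le k$, the same lemma gives $r(\alpha(s))\ge r(\alpha(0))-1$. Also $r(\beta(s))\le r(\beta(0))\le r(\alpha(0))$. Therefore $(p|\beta(s))_{\alpha(s)}\ge5$. By Lemma 1, the directions from $\alpha(s)$ to $p$ and to $\beta(s)$ differ by less than $\pi/12$.

By Lemma 4, the angle $\vartheta(s)$ of Lemma 2 thus lies in $[\pi/4,3\pi/4]$ for $s\in[1/4,3/4]$. Hence $f''\ge\delta^2/4$ there, and Lemma 3(2) proves (5).

Let $Q$ be the least power of two that is at least $12/(\eta_1\varepsilon^2)$. For $n<N-Q$,
$$s_{n+1}(Q)\ge r_{n+1}-r_{n+1+Q}\ge12 .$$
So there is a least power of two $P(n)\le Q$ with $s_{n+1}(P(n))\ge12$. If $n$ is slow, then $s_{n+1}(1)\le s_n(1)\le1$, so $P=P(n)\ge2$. By minimality,
$$12\le s_{n+1}(P)\le s_{n+1}(P/2)+s_{n+1+P/2}(P/2)\le2s_{n+1}(P/2)<24 .$$
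By (5), each value of $P$ therefore occurs for $O(\varepsilon^{-2})$ slow indices. There are $O(\ell)$ possible values. Adding the last $Q$ indices and those that are not slow, we get $N\lesssim R/\varepsilon+\ell/\varepsilon^2$. Together with $N\lesssim R/\varepsilon^2$, this proves the theorem. $\square$

With variable parameters, $s_n(P)$ need not decrease. Instead, we compare the orbit with the action of the mappings on one fixed geodesic.

**Theorem 2.** *For all admissible parameters in (3),*
$$N\lesssim\frac R\varepsilon+\frac{\ell}{\varepsilon^2}\log\Big(1+\frac R\ell\Big).$$

*Proof.* Let $m<N$ be the first index with $\Delta_m\le k\eta\varepsilon/4$. If there is none, then $N\lesssim R/\varepsilon$. Otherwise $m\lesssim R/\varepsilon$, and $m$ is slow, so $J\rho_m\le1$. Put
$$o=x_m,\qquad\bar r(x)=d(x,o),\qquad g(x)=(x|o)_p,\qquad G(x)=(p|o)_x .$$
Thus $2G=r+\bar r-r_m$ and $g=r-G$. Let $\gamma:[0,r_m]\to K$ be the unit speed geodesic from $p$ to $o$. Define
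$$H_j(t)=t-r(F_j\gamma(t)),\qquad H=\sum_jH_j,$$
with $H_j(t)=0$ for $t<0$. Since $r\circ F_j\circ\gamma$ is $1$-Lipschitz, $H_j$ is continuous and nondecreasing, and $0\le H_j\le\rho_m\le1$.

*Step 1: two comparison inequalities.* For $x\in K$ we claim that
$$r(x)-r(F_jx)\ge H_j(t)-2e^{t-g(x)}\qquad(t\le r_m), \tag{6}$$
$$\bar r(F_jx)-\bar r(x)\le H_j(t)+13e^{r(x)-t}\qquad(r(x)\le t\le r_m). \tag{7}$$

Inequality (6) is trivial for $t<0$. For $t\ge0$, put $q=\gamma(t)$ and $F=F_j$. We have $(x|o)_{\gamma(s)}\ge g(x)-s$. Applying Lemma 1 to $d(\cdot,x)-\bar r$ along $\gamma$ from $p$ to $q$ gives
$$d(q,x)+t-r(x)\le2e^{t-g(x)} .$$
Since $r(Fx)\le d(Fx,Fq)+r(Fq)\le d(x,q)+t-H_j(t)$, inequality (6) follows.

For (7), note that $(y|p)_z\ge r(z)-r(x)$ for $y\in\{x,Fx\}$ and all $z$. Applying Lemma 1 to $d(\cdot,x)-r$ along $\gamma$ from $q$ to $o$ gives
$$d(q,x)-t\le\bar r(x)-r_m+2e^{r(x)-t}.$$
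Next, join $Fq$ to $o$ by the curve $F\gamma(s)$, $t\le s\le r_m$, followed by the segment from $Fo$ to $o$. The curve has speed at most $1$, and $r(F\gamma(s))\ge s-1$. The segment has length at most $1$, and $r\ge t-1$ on it. Applying Lemma 1 to $d(\cdot,Fx)-r$ gives
$$\bar r(Fx)-r_m\le d(Fq,Fx)-r(Fq)+4e^{1+r(x)-t}\le d(q,x)-t+H_j(t)+4e^{1+r(x)-t}.$$
The last two displays imply (7).

*Step 2: the orbit stays near $\gamma$.* Put $G_n=G(x_n)$. We show that
$$0\le G_n\le\ell+O(1)\qquad(m\le n\le N). \tag{8}$$
We have $\bar r(F_jx)\le\bar r(x)+\rho_m$. By convexity, a sweep or any part of one raises $\bar r$ by at most $1$. Thus
$$G(x_{n,j})\le G_n+\tfrac12,\qquad2(G_{n+1}-G_n)\le1-\Delta_n .$$
In particular, $G_{n+1}\le G_n$ if $\Delta_n\ge1$.

If $n<N$ and $\Delta_n<1$, Lemma 5 shows that the polygon $x_{n,0},\dots,x_{n,J}$ has length $O(\min\{1,\Delta_n/\varepsilon\})$. On this polygon $G\ge G_n-O(1)$. Applying Lemma 1 to $g=\frac12(r-\bar r+r_m)$, we obtain
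$$G_{n+1}-G_n\le-\Delta_n+O\big(e^{-G_n}\Delta_n/\varepsilon\big).$$
So $G_n$ can increase only when $G_n\le\ell+O(1)$, and then by at most $1/2$. Since $G_m=0$, this proves (8).

*Step 3: the decrease of $r$ and $G$.* Let $L=3\ell+B$, where $B$ is a sufficiently large constant depending on $k$ and $J$. If $n\ge m$ is slow, then $g(x_{n,j})\ge r_n-\ell-O(1)$ by Step 2. Hence (4), together with (6) at $t=r_n-L$, gives
$$\Delta_n\ge\sum_j\lambda_{n,j}H_j(r_n-L)+\tfrac34\eta_1\varepsilon^2. \tag{9}$$
Taking $n=m$, we find
$$H(r_m-L)\le\eta\varepsilon/4. \tag{10}$$

Now let $n<N$ satisfy $r_n\le r_m-2L$. Convexity of $\bar r$, together with (7) at $t=r_n+L$, gives
$$\bar r(x_{n+1})-\bar r(x_n)\le\sum_j\lambda_{n,j}H_j(r_n+L)+\tfrac14\eta_1\varepsilon^2. \tag{11}$$
It follows that
$$\Delta_n\gtrsim H(r_n-L)+\varepsilon^2, \tag{12}$$
$$2(G_{n+1}-G_n)\le H(r_n+L)-H(r_n-L)-\tfrac12\eta_1\varepsilon^2. \tag{13}$$
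Indeed, for slow $n$ these follow from (9) and (11). For the other $n$ we have $\Delta_n>\eta\varepsilon$, and they follow from (10) and (11).

*Step 4: counting.* For $i\ge0$, put $v_i=2^i\varepsilon^2$ and
$$I_i=\{t\le r_m-L:\ v_i\le H(t)+\varepsilon^2<2v_i\}.$$
Each $I_i$ is an interval, and it is empty unless $v_i\le1$. Let $\mathcal N_i$ be the set of $n<N$ with $r_n\le r_m-2L$ and $r_n-L\in I_i$. By (12), an interval of length $w\ge1$ contains $r_n$ for $O(w/v_i)$ indices $n\in\mathcal N_i$. In particular, $|\mathcal N_i|\lesssim R/v_i$.

If $n\in\mathcal N_i$ and $r_n+L\notin I_i$, then $|r_n-\sup I_i|\le L$. There are $O(L/v_i)$ such indices. The remaining ones form a set $\mathcal N_i'$ of consecutive integers. Summing (13) over this set and using (8), we get
$$\varepsilon^2|\mathcal N_i'|\lesssim\ell+\sum_{n\in\mathcal N_i'}\big(H(r_n+L)-H(r_n-L)\big).$$
The intervals $[r_n-L,r_n+L]$ in this sum lie in $I_i$ and cover each point $O(L/v_i)$ times. The function $H$ increases by at most $v_i$ on $I_i$. So the sum is $O(L)$, and $|\mathcal N_i|\lesssim\ell/\varepsilon^2$. Consequently,
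$$\sum_i|\mathcal N_i|\lesssim\frac1{\varepsilon^2}\sum_{i\ge0}\min\{\ell,2^{-i}R\}\lesssim\frac\ell{\varepsilon^2}\log\Big(1+\frac R\ell\Big).$$

Finally, by Lemma 5, there are $O(\min\{R,\ell\}/\varepsilon^2)$ indices $m\le n<N$ with $r_n>r_m-2L$. This is also within the stated bound, and the proof is complete. $\square$

**Remark 1.** If the curvature is at most $-\chi^2<0$, rescale the metric. Both theorems then hold with $\chi R$ and $\chi\varepsilon$ in place of $R$ and $\varepsilon$, provided $\chi R\ge1$ and $\chi\varepsilon\le1/e$.

Next, we show that both bounds are attained by Algorithm (2). In the examples, $J=7$ and $\varepsilon$ is sufficiently small in terms of $k$.

We use cylindrical coordinates $(t,D,\varphi)$ about a geodesic axis in $\mathbb H^3$. Here $t$ is the coordinate of the projection to the axis, $D$ is the distance to the axis, and $\varphi$ is the angle. The distance between two points satisfies
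$$\sinh^2\frac d2=\sinh^2\frac{D_1-D_2}2+A_1\sinh^2\frac{t_1-t_2}2+A_2\sin^2\frac{\varphi_1-\varphi_2}2, \tag{14}$$
where $A_1=\cosh D_1\cosh D_2$ and $A_2=\sinh D_1\sinh D_2$.

Along a geodesic, $t$ is monotone and $D$ is convex. The metric coefficients depend only on $D$. Hence, on a segment of small length $\delta$ in the region $1/4\le D\le3$, each coordinate differs from the linear interpolation of its end values by $O(\delta^2)$, with an absolute constant.

**Example 1.** (a) Let $S=T$ send $(t,D,\varphi)$ to the point of the axis with coordinate $\max\{t-2\varepsilon,0\}$. This mapping is nonexpansive and fixes the axis point $t=0$. Start on the axis at $t=R$. A sweep lowers $t$ by at most $14\varepsilon$, and the residual is $2\varepsilon$ while $t\ge2\varepsilon$. Hence $N\gtrsim R/\varepsilon$ for all choices of parameters.

(b) Let $S=T$ be the rotation about the axis through the angle $4\varepsilon$, and start at $D=1$. While $D\ge1/2$, the residual exceeds $\varepsilon$ by (14), and a sweep lowers $D$ by $O(\varepsilon^2)$. Hence $N\gtrsim\varepsilon^{-2}$ for all choices of parameters.

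**Example 2.** Let $1\le\Lambda\le\ell/10$. We construct $S,T$ with $d(x_0,p)=2\Lambda+O(1)$ and $N\gtrsim\Lambda/\varepsilon^2$ for all choices of parameters.

Here we use the half-space model $\{(u,v,\zeta):\zeta>0\}$, in which
$$4\sinh^2\frac d2=\frac{(u_1-u_2)^2+(v_1-v_2)^2+(\zeta_1-\zeta_2)^2}{\zeta_1\zeta_2}. \tag{15}$$
On a geodesic segment of length $\delta$, the pair $(u,v)$ is a convex combination of its end values, and
$$\min\{\zeta_1,\zeta_2\}\le\zeta\le\max\{\zeta_1,\zeta_2\}\cosh(\delta/2). \tag{16}$$
Indeed, $1/\zeta$ is a linear coordinate of the hyperboloid model. At parameter $\lambda$ it is therefore a combination of its end values with coefficients $\sinh((1-\lambda)\delta)/\sinh\delta$ and $\sinh(\lambda\delta)/\sinh\delta$. Their sum lies in $[1/\cosh(\delta/2),1]$.

Let $B\ge1$ be an absolute constant, fixed below, and put
$$W=2e^\Lambda,\qquad\tau=B\varepsilon^2W,\qquad f(u)=2\varepsilon e^{u/W}.$$
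For $0\le u\le\Lambda W$, define
$$T(u,v,\zeta)=(u+\tau,\,f(u),\,e^{\varepsilon^2}\zeta),\qquad S(u,v,\zeta)=(u+\tau,\,-f(u),\,e^{\varepsilon^2}\zeta).$$
In this range $f\le2\varepsilon^{9/10}$ and $0<f'\le\varepsilon$. By (15), both mappings are nonexpansive.

*The orbit.* Start at $x_0=(0,0,1)$, and let $n_*=\lfloor\Lambda/(7B\varepsilon^2)\rfloor$. Each sweep raises $u$ by an amount between $4\tau$ and $7\tau$, so $u\le\Lambda W$ up to $x_{n_*}$. Along the orbit, $\zeta$ is nondecreasing and $|v|\le f(u)$.

Write $x_n=(u_n,v_n,\zeta_n)$ and $q_n=f(u_n)/\zeta_n\le2\varepsilon^{9/10}$. For small $\varepsilon$ we have $\tau\le\varepsilon$, and $f(u)$ at most doubles during a sweep. By (15), every displacement in sweep $n<n_*$ is at most an absolute constant times $q_n+\varepsilon$. By (16), there is then an absolute constant $B_0\ge1$, independent of $B$, such that
$$\log q_{n+1}\ge\log q_n+4B\varepsilon^2-B_0(q_n^2+\varepsilon^2).$$
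Take $B=5B_0$. If $2\varepsilon\le q_n\le4\varepsilon$, then $q_{n+1}\ge q_n$. If $q_n>4\varepsilon$, then $q_{n+1}\ge q_n/2$. Since $q_0=2\varepsilon$, we obtain $q_n\ge2\varepsilon$ for all $n\le n_*$.

In particular, $\zeta_n\le e^\Lambda$. So the orbit up to $x_{n_*}$ lies in
$$\Omega=[0,\Lambda W]\times[-1,1]\times[1,e^\Lambda].$$
Moreover $v_n\le0$, because $x_n$ is $x_0$ or an image under $S$. Thus (15) gives $2\sinh(d(x_n,Tx_n)/2)\ge q_ne^{-\varepsilon^2/2}$, and so $d(x_n,Tx_n)>\varepsilon$ for $n\le n_*$.

*The fixed point.* Let $p=(0,0,Y)$. For $z=(u,v,\zeta)$,
$$2Y\cosh d(z,p)=(u^2+v^2+\zeta^2+Y^2)/\zeta .$$
On $\Omega$, either mapping multiplies the denominator by $e^{\varepsilon^2}$ and raises the numerator by $O(\varepsilon^2e^{3\Lambda})$. If $Y=B_1e^{2\Lambda}$ with a large absolute constant $B_1$, then neither mapping increases the distance to $p$.

Restrict $S$ and $T$ to $\Omega$, set $Sp=Tp=p$, and extend both by Proposition 1. The orbit up to $x_{n_*}$ is unchanged. Hence $N>n_*$, while $d(x_0,p)=2\Lambda+\log B_1$.

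**Example 3.** Let $2\le\Lambda\le\varepsilon^{-1/10}$. We construct $S,T$ and parameters for which
$$d(x_0,p)\le\Lambda+2,\qquad N\gtrsim(\ell/\varepsilon^2)\log(1+\Lambda/\ell).$$
The two mappings turn in opposite directions about the axis. Varying $c_n$ steers the orbit along a helix at a positive distance from the axis.

Let $B\ge1$ be a constant depending on $k$, fixed below. In cylindrical coordinates, put
$$\kappa=B\varepsilon^2,\qquad\mu=\tfrac12(\tfrac12-k)\varepsilon,\qquad\nu=\varepsilon^{3/2},\qquad L_0=\ell/10,$$
$$\omega(t)=10\kappa(1+t/L_0),\qquad\sigma=\varphi-t/\Lambda .$$
On $\Omega=\{0\le t\le\Lambda,\ 1\le D\le2,\ |\sigma|\le50\varepsilon\}$, define
$$F(t,D,\varphi)=\big(t-\omega(t)+\nu\sigma,\ \ D+\kappa(2-D),\ \ (1-\mu)\varphi+\theta_F\big)$$
for $F\in\{S,T\}$, where $\theta_T=5\varepsilon$ and $\theta_S=-6\varepsilon$. For small $\varepsilon$ we have $L_0\ge1$, $|\nu\sigma|\le\kappa/2$ and $\omega(t)\le\varepsilon$ on $\Omega$. All displacements are therefore at most an absolute constant times $\varepsilon$.

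*Nonexpansiveness.* Take two points of $\Omega$, with $\tau=t_1-t_2\ge0$ and $\psi=\varphi_1-\varphi_2$, so that $|\psi|\le2$. The corresponding differences for their images are
$$\tau'=(1-10\kappa/L_0)\tau+\nu(\psi-\tau/\Lambda),\qquad\psi'=(1-\mu)\psi .$$
The first term of (14) does not increase. The coefficients satisfy $1\le A_2\le A_1\le15$, and each grows by a factor of at most $e^{3\kappa}$.

Since $2x\cot x\ge1$ on $(0,1]$, we have $\sin^2(\psi'/2)\le(1-\mu)\sin^2(\psi/2)$. As $\kappa=o(\mu)$, this gives
$$e^{3\kappa}\sin^2(\psi'/2)\le\sin^2(\psi/2)-\mu\psi^2/20 .$$
It thus suffices to prove
$$E:=e^{3\kappa}\sinh^2(\tau'/2)-\sinh^2(\tau/2)\le\mu\psi^2/300 .$$
There are three cases.

- Suppose $\tau\ge L_0$. Since $\nu|\psi-\tau/\Lambda|\le\kappa$, we have $0\le\tau'\le\tau-9\kappa$. Hence $E\le0$.
- Suppose $|\psi|\le\tau/(2\Lambda)$. Then $0\le\tau'\le(1-\nu/(2\Lambda))\tau$. Since $\nu/\Lambda\ge\varepsilon^{8/5}$ and $\kappa=o(\varepsilon^{8/5})$, again $E\le0$.
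- Otherwise, $\tau<L_0$ and $\tau<2\Lambda|\psi|$. Then $|\tau'|\le\tau+3\nu|\psi|$, and the mean value theorem gives
$$E\le O\big(e^{L_0}(\nu\Lambda+\kappa\Lambda^2)\big)\psi^2=O(\varepsilon^{13/10})\psi^2 .$$
For small $\varepsilon$ this is at most $\mu\psi^2/300$.

*The fixed point.* Let $p$ be the axis point $t=-1$, so that $\cosh d(z,p)=\cosh D\cosh(t+1)$. Each mapping multiplies $\cosh D$ by at most $e^\kappa$. It lowers $t$ by at least $9\kappa$ and leaves $t\ge-1/2$, so it divides $\cosh(t+1)$ by at least $e^\kappa$. We may therefore set $Sp=Tp=p$ and extend both mappings by Proposition 1.

*The orbit.* Start at $x_0=(\Lambda,1,1)$, where $\sigma=0$ and $d(x_0,p)\le\Lambda+2$. Take $a_n=b_n=1/2$.

Suppose that $x_n\in\Omega$ has $\sigma=0$ and $t\ge1$, and let $c_n\in[k,1-k]$ be arbitrary. A step with parameter $\lambda$, taken from a point of $\Omega$, has the following effects.

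- It lowers $t$ by an amount between $0$ and $2\omega(t)$.
- It keeps $D\le2$ and changes $D$ by $\lambda\kappa(2-D)+O(\varepsilon^2)$, with an absolute constant. Fix $B$ so large that this change is nonnegative when $D\le3/2$. Then $D\ge1$ is preserved.
- It changes $\sigma$ by $\lambda(\theta_F-\mu\varphi)+O(\kappa)$, because $\omega(t)/\Lambda=O(\kappa)$. This change has modulus at most $7\varepsilon$.

Hence all seven steps stay in $\Omega$. The total weight of $T$ in the sweep is $c_n+5/2$, and that of $S$ is $5/2$. Since $|\varphi|\le11/10$, summing the changes of $\sigma$ gives
$$\big|\sigma(x_{n+1})-5\varepsilon(c_n-\tfrac12)\big|\le7\mu .$$
At $c_n=k$ and $c_n=1-k$, the term $5\varepsilon(c_n-\frac12)$ equals $-10\mu$ and $10\mu$, respectively. By continuity, some $c_n\in[k,1-k]$ gives $\sigma(x_{n+1})=0$.

Choose $c_n$ in this way until the first index $n_*$ with $t(x_{n_*})<1$, and put $c_n=1/2$ from then on. Each step multiplies $1+t/L_0$ by at least $1-20\kappa/L_0$. Therefore
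$$n_*\gtrsim\frac{L_0}\kappa\log\frac{L_0+\Lambda}{L_0+1}\gtrsim\frac\ell{\varepsilon^2}\log\Big(1+\frac\Lambda\ell\Big).$$
On $\Omega$, the mapping $T$ changes $\varphi$ by at least $4\varepsilon$. So (14) gives $d(x_n,Tx_n)>\varepsilon$ for $n\le n_*$, and $N>n_*$.

**Theorem 3.** *For each $k\in(0,1/2)$ there is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $R\ge1$. For each statement below, there are nonexpansive mappings $S,T:\mathbb H^3\to\mathbb H^3$, and a point $x_0$ within distance $R$ of a common fixed point, for which Algorithm (2) satisfies that statement.*

1. *For every choice of sequences $a_n,b_n,c_n\in[k,1-k]$,*
$$N\gtrsim\frac R\varepsilon+\frac{\min\{R,\ell\}}{\varepsilon^2}.$$
2. *For $a_n=b_n=1/2$ and some sequence $c_n\in[k,1-k]$,*
$$N\gtrsim\frac R\varepsilon+\frac\ell{\varepsilon^2}\log\Big(1+\frac R\ell\Big).$$

*Proof.* In each sum it suffices to attain the larger term. Example 1(a) gives $R/\varepsilon$. Both second terms are at most $R/\varepsilon^2$, so Example 1(b) gives them when $R$ is bounded by an absolute constant. We may therefore assume that $R$ is large.

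For (1), use Example 2 with $\Lambda=\min\{(R-\log B_1)/2,\ \ell/10\}$.

For (2), suppose first that $R\le\varepsilon^{-2}$, and use Example 3 with $\Lambda=\min\{R-2,\varepsilon^{-1/10}\}$. Then $\log(1+\Lambda/\ell)\gtrsim\log(1+R/\ell)$, as required. If $R>\varepsilon^{-2}$, the second term is $O(R/\varepsilon)$, and Example 1(a) suffices. $\square$

**Remark 2.** By Theorems 1 and 3(1), constant parameters are optimal for (2) in the worst case, up to a factor depending on $k$. By Theorem 3(2), when $\varepsilon^{-1/10}\le R\le1/\varepsilon$, varying a single parameter can cost an extra factor of order $\log(1/\varepsilon)$. This holds for every fixed interval $[k,1-k]$, however short.

Finally, we apply the upper bounds to the inclusion and feasibility problems considered in [9]. Recall that the resolvent of a multivalued vector field $A$ is determined by
$$y=J_\lambda^Ax\iff\exp_y^{-1}x\in\lambda A(y).$$
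Resolvents of monotone fields and projections onto closed convex sets are single-valued and nonexpansive [14]. Their fixed points are, respectively, the zeros of the field and the points of the set.

**Corollary 1.** *Let $M$ have sectional curvature at most $-1$, and let $R\ge1$ and $0<\varepsilon\le1/e$. Run Algorithm (2) with parameters in $[k,1-k]$. In each case below, an iterate $x_n$ as described occurs within the bound of Theorem 2. If the parameters are constant, it occurs within the bound of Theorem 1.*

1. *Let $A,A'$ be monotone vector fields with a common zero within distance $R$ of $x_0$. Suppose that $T=J_\lambda^A$ and $S=J_\lambda^{A'}$ are defined on all of $M$, where $\lambda>0$. Then $Tx_n$ and $Sx_n$ lie within distance $\varepsilon$ of $x_n$, and each of $A(Tx_n)$ and $A'(Sx_n)$ contains a vector of norm at most $\varepsilon/\lambda$.*
2. *Let $C_1,C_2$ be closed convex sets with a common point within distance $R$ of $x_0$, and let $T=P_{C_1}$ and $S=P_{C_2}$. Then $x_n$ lies within distance $\varepsilon$ of both sets.*

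*Proof.* Apply Theorems 1 and 2 with $K=M$, and take $n=N$. $\square$

## 4 Conclusions

We determined the worst-case stopping time of the PJ algorithm on Hadamard manifolds of curvature at most $-1$, for $R\ge1$, small $\varepsilon$ and parameters in $[k,1-k]$. The product $R^2/\varepsilon^2$ of the flat case becomes a sum of $R/\varepsilon$ and a term that is $\varepsilon^{-2}$ up to logarithms. Those logarithms are necessary, and they distinguish constant from variable parameters.

The results concern the first iterate that meets the stopping criterion, and make no claim about later residuals. The upper bounds cover all schemes (3). The lower bounds are proved for Algorithm (2) with general nonexpansive mappings in $\mathbb H^3$. We have not determined whether they persist in $\mathbb H^2$, or when both mappings are resolvents.
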